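# Muon's Larger Margins Can Cost Robustness: Sharp Limits for Linear Classifiers under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan et al. (2026) show that Muon can have a larger logit margin and a higher effective rank than Adam and gradient descent (GD) at equal training loss. They interpret the margin as evidence of robustness. We prove limits on this interpretation for linear classifiers under isotropic Gaussian test noise, using their zero-initialized, momentum-free flows.

First, suppose that $C$ classes have one-hot specific features and arbitrary shared features of nuclear norm at most $C^{1-\Omega(1)}$. At any constant loss, Muon asymptotically tolerates no more noise than a classifier that deletes the shared features. Second, in the model of Ruan et al., margin and effective rank order Muon and GD exactly opposite to corrupted accuracy. In an extension with several block partitions, GD and Adam tolerate $C^{1/8-o(1)}$ times more noise than Muon at constant loss. Third, on deep regular trees at constant loss, a small constant noise level leaves Muon with accuracy at most $C^{-1+o(1)}$ while GD and Adam remain accurate.

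Finally, we determine how much margin is compatible with robustness on these trees. Among symmetric classifiers at constant loss that meet a fixed accuracy target between $1/2$ and the Bayes accuracy, the best margin is $\Theta((\log C)^p)$. The exponent $p<1/2$ is an explicit function of the noise level, assumed to be below a critical value.

## 1 Introduction

Muon replaces each gradient matrix by its polar factor (Jordan et al., 2024). Ruan et al. (2026) report that networks trained this way withstand corrupted inputs better than those trained by Adam or SGD. To explain this, they study a linear classifier whose inputs combine a component shared by a block of classes with a class-specific component. At matched loss, Muon has a larger margin and a higher effective rank than Adam. It also exceeds GD unless the loss is extremely small.

Both quantities are measured on clean inputs. A natural strengthening would compare accuracy on corrupted inputs, which leads to our question.

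> Can Muon's margin advantage be upgraded to a robustness guarantee? How large can the matched-loss margin of a robust classifier be?

We study this for linear classifiers, the same idealized flows, and Gaussian test noise of standard deviation $\sigma$ per coordinate.

First, we prove a lower bound that needs no symmetry (Theorem 1). Reading only the class-specific coordinates tolerates noise up to $\sigma_C=(2\log C)^{-1/2}$. If the shared features have nuclear norm at most $C^{1-\Omega(1)}$, no classifier of spectral norm $C^{o(1)}$ that halves the initial loss does asymptotically better. This covers Muon at any constant loss.

Second, we show that the other optimizers do benefit from shared features. In the original model, Muon has a larger margin than GD *if and only if* it has lower corrupted accuracy. In an example with $r=o(C^{1/4})$ shared components of unit strength per class, GD and Adam at constant loss reach the Bayes threshold $\sqrt{r+1}\,\sigma_C$, while Muon stays at $\sigma_C$ (Theorem 2). On deep trees, Muon's advantage in both clean quantities is unbounded, yet its corrupted accuracy is close to chance (Theorem 3).

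Finally, we give matching upper and lower bounds on the margin of robust symmetric classifiers on these trees (Theorem 4). The upper bound covers every deterministic full-batch method that starts at zero and commutes with relabeling.

> On deep regular trees at constant loss, GD and Adam have margin $O(1)$ and Muon has margin $\Theta(\log C)$. A symmetric linear classifier that remains robust to constant noise can reach $(\log C)^p$, with $p<1/2$, and no higher order.

## 2 Related Work

**Advantages of Muon.** The closest work is Ruan et al. (2026). We use their flows, their matched-loss comparison, and their reduction of the block model to one imbalance ratio. Their theorems are consistent with ours and do not concern corrupted accuracy. Fan et al. (2025) prove that spectral descent and Muon maximize the spectrally normalized margin. Vasudeva et al. (2025) prove early-stopping benefits of spectral descent for imbalanced Gaussian mixtures with orthogonal means. Our classes are balanced and have correlated means.

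**Limitations of Muon.** Dragutinović et al. (2026) show that Muon loses the simplicity bias of GD, and observe experimentally that it can miss structure shared across tasks. Kim et al. (2026) compare the population accuracy of row normalization with that of Adam and Muon. Li et al. (2026) study one update in a Gaussian associative memory. There GD beats Muon in a margin-to-spread ratio, a proxy for robustness to logit noise, by a factor approaching $3\pi/8$. Our separations concern accuracy itself, hold after training to a prescribed loss, and grow polynomially with $C$.

**Detection in Gaussian noise.** In our symmetric examples, Muon's classifier coincides with the orthogonal matched filter of Eldar, Oppenheim and Egnor (2004). The Bayes rule is the ordinary matched filter, and $\sigma_C$ is the classical threshold for orthogonal signaling. Lemma 1 adapts the standard change-of-measure converse from channel coding (see Polyanskiy et al., 2010). Logit noise on a tree is a Gaussian field of the type studied by Derrida (1985), although we use no theorem about such fields.

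## 3 Preliminaries

Class $c\in[C]$ has one training input $x_c$, the $c$-th column of a matrix $F$. Write $\Pi=I-\mathbf 1\mathbf 1^\top/C$. A classifier $W$ has representation $Z(W)=\Pi WF$. Its loss and margin are

$$
\mathcal L(W)=-\frac1C\sum_c\log \operatorname{soft}(Z)_{cc},\qquad
\Gamma(W)=\frac1C\sum_c\Big(Z_{cc}-\max_{j\ne c}Z_{jc}\Big),
$$

where softmax acts on columns. We write $\operatorname{eRank}(W)$ for the exponential of the entropy of the normalized squared singular values of $Z(W)$.

**Training dynamics.** All three flows start at $W=0$:

$$
\text{GD: }\dot W=-\nabla\mathcal L,\qquad
\text{Adam: }\dot W=-\operatorname{sgn}(\nabla\mathcal L),\qquad
\text{Muon: }\dot W=-\operatorname{spec}(\nabla\mathcal L).
$$

Here $\operatorname{sgn}$ acts entrywise and $\operatorname{spec}$ sets all nonzero singular values to one. The first point of loss $\epsilon$ along flow $\mathsf A$ is $W_\epsilon^{\mathsf A}$.

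**Robustness.** Let $c$ be uniform and $\xi$ standard Gaussian. The accuracy $\operatorname{Acc}_\sigma(W)$ is the probability that $c$ is the unique largest coordinate of $W(x_c+\sigma\xi)$. The best accuracy of any decision rule is $\operatorname{Acc}^*_\sigma$. When all $x_c$ have equal norm, $W=F^\top$ attains it.

A sequence of classifiers has *noise threshold* $\bar\sigma$ if, for every fixed $\eta\in(0,1)$, its accuracy tends to $1$ when $\sigma\le(1-\eta)\bar\sigma$ and to $0$ when $\sigma\ge(1+\eta)\bar\sigma$.

## 4 Robustness of One-Layer Models

### 4.1 Classification Models with Shared Features

Throughout,

$$
F=\begin{bmatrix}A\\ I_C\end{bmatrix},
$$

where $A$ holds the shared features. The classifier $[0,I_C]$ ignores $A$ and has noise threshold $\sigma_C=(2\log C)^{-1/2}$. We use two examples.

**Block model.** The $C=mn$ classes, with $m,n\ge2$, are partitioned in $r$ ways into $m$ blocks of size $n$. Set $A=aR$, where $a>0$ and $R$ is the block–class incidence matrix. We allow two cases.

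- $r=1$. This is the model of Ruan et al., with class-specific strength normalized to one.
- $m=n$ is prime and $1\le r<n$. Classes are the points of $\mathbb F_n^2$, and blocks are the lines in $r$ fixed directions.

**Tree model.** The classes are the $C=n^L$ leaves of a complete $n$-ary tree of depth $L$, with $n\ge2$. Each non-root vertex has a coordinate, and $x_c$ is the indicator of the path to $c$. Depth two gives the original model with $m=n$ and $a=1$.

A classifier is *symmetric* if $W_{\pi(j),\pi(v)}=W_{j,v}$ for every tree automorphism $\pi$.

### 4.2 Theoretical Results

**Theorem 1 (Small spectral norm limits the use of shared features).** Fix $\beta,\eta>0$ and $0\le\gamma<\min\{\beta,1/2\}$. Let $C\to\infty$, with any $A$ satisfying $\|A\|_*\le C^{1-\beta}$.

1. If $\mathcal L(W)\le\frac12\log C$ and $\|W\|_{\rm op}\le C^{\gamma+o(1)}$, then
$$
\operatorname{Acc}_\sigma(W)\to0\quad\text{whenever}\quad \sigma\ge\frac{(1+\eta)\sigma_C}{\sqrt{1-2\gamma}}.
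$$
2. If $C^{-o(1)}\le\epsilon\le\frac12\log C$, this applies to $W_\epsilon^{\mathsf{Muon}}$ with $\gamma=0$.
3. For every $\beta<1/4$, part 1 becomes false if $\gamma=\beta$ is allowed.

The hypothesis on $A$ holds whenever its rank times its mean squared column norm is at most $C^{1-2\beta}$. Part 1 does not depend on the algorithm. It allows momentum, minibatches and approximate orthogonalization, provided the loss and norm bounds hold.

Part 1 also covers every spectral max-margin classifier. Indeed, $[0,I]$ has margin one on every class, so a maximizer scaled to norm $\log C$ has loss at most $\log 2$.

**Theorem 2 (Exact reversal and a polynomial gap).** Consider the block model.

1. For every $\sigma>0$ and $\epsilon\in(0,\log C)$, the following have the same sign:
$$
\begin{gathered}
\Gamma(W_\epsilon^{\mathsf{Muon}})-\Gamma(W_\epsilon^{\mathsf{GD}}),\qquad
\operatorname{eRank}(W_\epsilon^{\mathsf{Muon}})-\operatorname{eRank}(W_\epsilon^{\mathsf{GD}}),\\
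\operatorname{Acc}_\sigma(W_\epsilon^{\mathsf{GD}})-\operatorname{Acc}_\sigma(W_\epsilon^{\mathsf{Muon}}).
\end{gathered}
$$
If $a=1$, Adam is Bayes optimal, and all three differences are positive with Adam in place of GD.
2. Let $a=1$, let $m=n\to\infty$ through primes, and suppose $1\le r=o(\sqrt n)$ and $C^{-o(1)}\le\epsilon<\log C$. At loss $\epsilon$, Muon eventually has a larger margin and a higher effective rank than both competitors. Its noise threshold is $\sigma_C$, whereas theirs is $\sqrt{r+1}\,\sigma_C$.

The threshold ratio is $\sqrt2$ for $r=1$ and reaches $C^{1/8-o(1)}$.

**Theorem 3 (Near-chance accuracy on deep hierarchies).** In the tree model, fix $n$ and $\epsilon\in(0,1/2]$, and let $L\to\infty$. At loss $\epsilon$ the following hold.

1. Muon has $\Gamma=\Theta(\log C)$ and $\operatorname{eRank}=\Omega(\sqrt C)$. For every fixed $\sigma>0$, its accuracy is at most $C^{-1+o(1)}$.
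2. GD and Adam have $\Gamma=O(1)$ and $\operatorname{eRank}=O(1)$. Their accuracy is at least $1-e^{-c_0/\sigma^2}$ for $\sigma\le\sigma_0$, where $c_0,\sigma_0>0$ depend only on $n,\epsilon$.

The last theorem shows how much of Muon's margin a robust symmetric classifier can keep.

**Theorem 4 (The optimal margin under a robustness constraint).** In the tree model, fix $n$ and $\sigma>0$ with $s:=2\sigma^2\log n<1$. Fix $\alpha$ with $1/2<\alpha<\inf_L\operatorname{Acc}^*_\sigma$, and put

$$
p=\frac{\sqrt{1-s}}{1+\sqrt{1-s}}.
$$

Uniformly over $L\ge1$ and $\epsilon\in(0,1/2]$,

$$
\sup\big\{\Gamma(W): W\text{ symmetric},\ \mathcal L(W)=\epsilon,\ \operatorname{Acc}_\sigma(W)\ge\alpha\big\}
=\Theta\big((\log C)^p+\log(1/\epsilon)\big).
$$

The constants depend only on $n,\sigma,\alpha$. For each fixed $s\in(0,1)$, the range of $\alpha$ is nonempty when $n$ is large enough.

In particular, every exponent in $(0,1/2)$ occurs.

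### 4.3 Proof Sketch

**Step 1: Bound the contribution of shared features.** Their average contribution to the correct logit is at most $\|W\|_{\rm op}\|A\|_*/C$. A small spectral norm also forces many rows of $W$ to be nearly orthogonal. One of these rows collects enough noise to win.

**Step 2: Locate each optimizer relative to the Bayes rule.** In both examples, a flow multiplies each eigenspace component of $F^\top$ by a gain. Equal gains give the Bayes rule. Muon shrinks the gains on shared directions, which raises the matched-loss margin and lowers accuracy.

**Step 3: Convert robustness into growth of logit gaps.** On a tree, class $c$ must beat about $n^k$ competitors at distance $k$. A change of measure at every scale shows that the gap at distance $k$ must be $\Omega(k^{1-p})$ times the gap at distance one. At constant loss, some gap is $O(k)$. This bounds the margin, and gains decaying like $k^{-p}$ attain the bound.

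## 5 Conclusion

The matched-loss margin and effective-rank comparisons of Ruan et al. cannot be upgraded to an advantage under isotropic Gaussian noise. In our examples the accuracy ordering is the opposite one, and on trees the conflict between margin and robustness has a sharp exponent.

Our results concern one linear layer. They do not address transfer, nonlinear networks or structured corruptions, so they do not contradict the experiments of Ruan et al. Our Adam comparisons assume equal component strengths. The trajectory results use exact orthogonalization, and finite Newton–Schulz iterations with a fixed stabilizer can have a different implicit bias (Wu et al., 2026).

## Appendix A Notations

**Basic notation.** Let $K=F^\top F\succeq I$, $J=\mathbf 1\mathbf 1^\top$ and $Q=\operatorname{soft}(WF)$. Then

$$
-\nabla\mathcal L=(I-Q)F^\top/C.
$$

Since $Q$ is positive and column-stochastic, the gradient always has rank $C-1$. Muon's vector field is therefore smooth.

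Row $j$ of $W$ is $w_j$. Given a true class $c$, the *gap* to $j$ at input $y$ is $\langle w_c-w_j,y\rangle$. The default input is $x_c$. We abbreviate "with probability tending to one" as w.h.p.

In each example, $\Pi$ is a sum of mutually orthogonal projectors $P_i$ with $KP_i=\lambda_iP_i$. For gains $f=(f_i)$, define $W[f]=\sum_i f_iP_iF^\top$. Its representation is

$$
Z=\sum_i f_i\lambda_iP_i. \tag{1}
$$

**Block model.** Distinct classes share at most one block, and are *siblings* if they share one. Each class has $N_1=r(n-1)$ siblings and $N_2=C-1-N_1>0$ other competitors. Put

$$
P_2=R^\top R/n-rJ/C,\qquad P_1=\Pi-P_2.
$$

The matrix $P_2$ is the sum of the centered block-averaging projectors of the $r$ partitions. These are mutually orthogonal because nonparallel lines meet once. Thus $P_1,P_2$ are nonzero projectors, with $\lambda_1=1$ and $\lambda_2=1+a^2n$.

With $z=(\lambda_2f_2-f_1)/n$, the gaps to siblings and non-siblings are

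$$
g_1=f_1+(r-1)z,\qquad g_2=f_1+rz. \tag{2}
$$

**Tree model.** Let $d(c,j)$ be the height of the lowest common ancestor, so $K_{cj}=L-d(c,j)$. There are $N_k=(n-1)n^{k-1}$ classes at distance $k$ from $c$. Let $E_i$ average over subtrees of height $i$. Then $K=\sum_{i=0}^{L-1}n^iE_i$, and for $1\le i\le L$,

$$
P_i=E_{i-1}-E_i,\quad \lambda_i=\frac{n^i-1}{n-1},\quad
\operatorname{rank}P_i=(n-1)n^{L-i},\quad
\omega_i:=\lambda_i(P_i)_{cc}=1-n^{-i}.
$$

For any symmetric $W$, the entries of $Z$ depend only on distance. Hence (1) holds for some real $f$, even if $W\ne W[f]$. Put $h_i=\omega_if_i$. The gap at distance $k$ is

$$
g_k=\sum_{i\le k}h_i+\frac{h_k}{n-1}. \tag{3}
$$

In particular, $g_1=f_1$.

**Loss.** In both models,

$$
e^{\mathcal L}-1=\sum_kN_ke^{-g_k}. \tag{4}
$$

On the tree, $\mathcal L=\epsilon$ therefore implies

$$
g_k\le k\log(2n)+\log(1/\epsilon)\quad\text{for some }k, \tag{5}
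$$

since otherwise the sum in (4) would be less than $\epsilon$.

**Gaussian facts.** We use the following standard results.

- The maximum of $M\to\infty$ centered Gaussians of variance at most $v$ is w.h.p. at most $\sqrt{2v\log M}$.
- For independent standard Gaussians, the maximum is asymptotic to $\sqrt{2\log M}$ in mean and in probability.
- The maximum of a Gaussian vector has variance at most the largest coordinate variance.
- (Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\ge\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\max X_i\ge\mathbb E\max Y_i$.

## Appendix B Proofs of Theorems

Propositions are proved in Appendix C, and lemmas appear in Appendix D.

### B.1 Proof of Theorem 1

Replacing $W$ by $\Pi W$ preserves loss and accuracy and does not increase the norm. So assume $W=\Pi W$. Write $W=[U,V]$, so that $Z=UA+V$, and let $\kappa=\|W\|_{\rm op}$. Fix $\zeta\in(0,1/4)$ small enough that

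$$
(1+\eta)(1-\zeta)^2>1+2\zeta.
$$

**Step 1: Typical classes.** We have

$$
\sum_c|(UA)_{cc}|\le\kappa\|A\|_*=o(C),\qquad
\|Z\|_F\le\kappa(\|A\|_*+\sqrt C)=o(C).
$$

Call $c$ *typical* if $|(UA)_{cc}|\le\zeta$ and at most $\zeta C/2$ entries in column $c$ of $Z$ are below $-\zeta$. By Markov's inequality, all but $o(C)$ classes are typical. A typical class satisfies $Z_{cc}\le\|w_c\|+\zeta$.

**Step 2: Many rows are long.** Columns of $Z$ sum to zero. By Jensen's inequality, the loss of class $c$ is at least $\log C-Z_{cc}$. At least $C/3$ classes have loss at most $\frac34\log C$, and hence $Z_{cc}\ge\frac14\log C$.

For large $C$, Step 1 then gives at least $C/4$ rows of norm at least one. So the $\lceil\zeta C\rceil$-th largest row norm $\mu$ satisfies $\mu\ge1$.

**Step 3: A competitor wins.** Fix a typical $c$ with $\|w_c\|\le\mu$. At least $\zeta C/2-1$ classes $j\ne c$ have both $\|w_j\|\ge\mu$ and $Z_{jc}\ge-\zeta$. Their unit vectors $v_j=w_j/\|w_j\|$ satisfy $\sum_{j'}\langle v_j,v_{j'}\rangle^2\le\kappa^2$. Greedy selection therefore gives at least

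$$
(\zeta C/2-1)\zeta^2/\kappa^2\ge C^{1-2\gamma-o(1)}
$$

of them with pairwise inner products at most $\zeta$.

Let $T=(1-\zeta)\sqrt{2(1-2\gamma)\log C}$. Apply Sudakov–Fernique against independent Gaussians of variance $1-\zeta$, followed by the variance bound. W.h.p. some selected $j$ has $\langle v_j,\xi\rangle\ge T$. Also, w.h.p. $\langle w_c,\xi\rangle\le\zeta\mu T$. Logit $j$ then exceeds logit $c$ by at least

$$
(1-\zeta)\sigma\mu T-\mu-2\zeta\ge\mu\big[(1+\eta)(1-\zeta)^2-1-2\zeta\big]>0.
$$

These estimates are uniform in $c$, and fewer than $\zeta C$ rows are longer than $\mu$. Thus $\limsup\operatorname{Acc}_\sigma\le\zeta$. Letting $\zeta\downarrow0$ proves part 1.

**Step 4: Muon has small norm.** Along the flow, $\|W(t)\|_{\rm op}\le t$ and $\dot{\mathcal L}=-\|\nabla\mathcal L\|_*$. With $\Lambda=\log(2C/\epsilon)$, the classifier $\Lambda[0,I]$ has loss at most $\epsilon/2$. Convexity gives

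$$
\mathcal L-\epsilon/2\le\langle\nabla\mathcal L,W-\Lambda[0,I]\rangle\le-(t+\Lambda)\dot{\mathcal L}.
$$

Hence $(t+\Lambda)(\mathcal L-\epsilon/2)$ is nonincreasing. Loss $\epsilon$ is reached by time $2\Lambda\log C/\epsilon=C^{o(1)}$, which proves part 2.

**Step 5: Sharpness.** Take the block model with $a=1$, $m=n$ prime and $r=\lfloor n^{1/2-2\beta}\rfloor$. Summing row norms gives $\|A\|_*\le rn^{3/2}\le C^{1-\beta}$.

The classifier $(2\log C/r)\Pi F^\top$ has all gaps at least $2\log C$, so its loss is at most $1/C$. Its norm is $2\sqrt{n+1}\log C/r=C^{\beta+o(1)}$. It is the Bayes rule, so its threshold is $\sqrt{r+1}\,\sigma_C$ by Theorem 2, whose proof does not use Theorem 1. Since $r\to\infty$, part 3 follows. ∎

### B.2 Proof of Theorem 2

**Step 1: Reduction to one parameter.**

**Proposition 1 (Form of the flows).** In both models, GD and Muon have the form $W[f]$. For GD, $C\dot f_i=\ell_i>0$, where $\ell_i$ is the eigenvalue of $I-Q$ on $P_i$. For Muon, $f_i=t/\sqrt{\lambda_i}$. In the tree model, and in the block model with $a=1$, Adam satisfies $\Pi W=2t\Pi F^\top$.

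In the block model, each of these centered classifiers is thus a positive multiple of $W_\theta=(P_1+\theta P_2)F^\top$. Muon has $\theta=\lambda_2^{-1/2}$. For $a=1$, Adam has $\theta=1$, which is the Bayes rule.

**Step 2: The three orderings.**

**Proposition 2 (Monotonicity).** On $\theta\in(1/\lambda_2,1]$, the matched-loss margin and the effective rank are strictly decreasing. For every $\sigma>0$, accuracy is strictly increasing.

**Proposition 3 (The direction of GD).** At every positive time, GD has $1/\lambda_2<\theta<1$. Under the assumptions of Theorem 2(2), its checkpoint has $\theta\to1$.

These propositions prove part 1, as well as the margin and rank comparisons in part 2.

**Step 3: Muon's threshold.** At $t=1$, Muon has $WW^\top=\Pi$. Up to a common shift, its logit noise consists of independent $N(0,\sigma^2)$ variables. By (2), all gaps lie in $[1,1+r/\sqrt n]$. Its threshold is therefore $\sigma_C$.

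**Step 4: The threshold of GD and Adam.** Above $(1+\eta)\sqrt{r+1}\,\sigma_C$, Lemma 1 with $y=x_c$ and $\mathcal S=[C]$ shows that accuracy tends to zero.

Now let $\sigma\le(1-\eta)\sqrt{r+1}\,\sigma_C$, and identify features with their supports. The noisy gap of $W_1$ to class $j$ is

$$
|x_c\setminus x_j|+\sigma\sum_{v\in x_c\setminus x_j}\xi_v-\sigma\sum_{v\in x_j\setminus x_c}\xi_v .
$$

The first term is $r$ for siblings and $r+1$ otherwise. The first sum differs from $\langle x_c,\xi\rangle$ by at most one of $r$ coordinates. The middle term is therefore $o(r)$ in probability, uniformly in $j$.

W.h.p. the subtracted term is at most $(1-\eta)(r+1)$ for all non-siblings. For all siblings it is w.h.p. at most

$$
\sigma\sqrt{2r\log(rn)}\le(1-\eta)r\sqrt{\tfrac12\Big(1+\frac1r\Big)\Big(1+\frac{\log r}{\log n}\Big)}\le(1-\eta)r.
$$

The last inequality holds for $r=1$, for $r=2$ with $n\ge8$, and for $3\le r\le\sqrt n$. Thus w.h.p. every noisy gap is at least $\eta r/2$.

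Finally, rows of $W_1-W_\theta$ have norm at most $(1-\theta)\sqrt{r+1}$. Replacing $W_1$ by $W_\theta$ changes every noisy logit by at most $2(1-\theta)(r+1)$ w.h.p. By Proposition 3, this is $o(r)$ for GD. ∎

### B.3 Proof of Theorem 3

Let $\pi_i$ be the fraction of $\|Z\|_F^2$ carried by $P_i$. Then

$$
\log\operatorname{eRank}=\sum_i\pi_i\log\frac{\operatorname{rank}P_i}{\pi_i}. \tag{6}
$$

**Step 1: Muon.** Here $Z=t\Pi K^{1/2}$. Since $K\succeq I$, all gaps are at least $t=g_1$. Since $h_i\le t2^{-(i-1)/2}$, (3) gives $g_k\le(2+\sqrt2)t<4t$. By (4), $\Gamma=t=\Theta(\log C)$.

Moreover, $\pi_i\propto\omega_i$, so (6) is at least

$$
\frac{\log n}{L}\sum_i\omega_i(L-i)\ge\frac{L-3}{2}\log n.
$$

The input $y=4FK^{-1/2}\Pi e_c$ has norm at most $4$ and all gaps equal to $4t$. Lemma 1 gives

$$
\operatorname{Acc}_\sigma\le\exp\Big[-\big(\sqrt{\log C}-2\sqrt2/\sigma\big)_+^2\Big]=C^{-1+o(1)}.
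$$

**Step 2: GD and Adam.**

**Proposition 4 (Depth-independent gains).** For $\epsilon\in(0,1/2]$, there is $B=B(n,\epsilon)$ such that, for all large $L$, the GD and Adam checkpoints have $0\le f_i\le B$ for all $i$, and $f_L\ge1/B$.

Consequently, $0\le\Gamma\le g_1\le B$. Also $\pi_i\le\pi_i/\pi_L\le B^4n^{i-L}$. Using $x\log(1/x)\le\sqrt x$ in (6), we get $\operatorname{eRank}=O(1)$.

For $d(c,j)=k$,

$$
\|w_c-w_j\|^2=\sum_if_i^2\lambda_i\|P_i(e_c-e_j)\|^2\le2Bg_k.
$$

Class $j$ therefore ties or beats $c$ with probability at most $e^{-\chi g_k}$, where $\chi=1/(4B\sigma^2)$. When $\chi\ge1$, the total error is at most

$$
\sum_kN_ke^{-\chi g_k}\le(e^\epsilon-1)^\chi\le(2/3)^\chi. \qquad ∎
$$

### B.4 Proof of Theorem 4

All constants here may depend on $n,\sigma,\alpha$. The definition of $p$ gives $s=(1-2p)/(1-p)^2$.

**Step 1: The upper bound.** Let $W$ be symmetric with loss $\epsilon$ and accuracy at least $\alpha$. All classes have the same accuracy. We have $g_1>0$, since otherwise a fixed class at distance one ties or wins with probability at least $1/2$. Put $H_k=\sum_{i\le k}|h_i|$, so $H_1\ge g_1/2$.

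**Proposition 5 (Robustness forces growth).** For such $W$, $H_k=\Omega(k^{1-p})H_1$ uniformly over $1\le k\le L$.

**Proposition 6 (Robustness limits cancellation).** For such $W$, $g_k=\Omega(H_{k-1})$ uniformly over $2\le k\le L$.

Together they give $g_k=\Omega(k^{1-p})g_1$ for every $k$. At the index supplied by (5), we obtain

$$
\Gamma\le g_1=O\big(L^p+\log(1/\epsilon)\big).
$$

**Step 2: A matching family.** Choose a large constant $k_0$. Put $s_k=1$ for $k\le k_0$ and $s_k=s(1+k^{-1/4})^2<1$ for $k>k_0$. This sequence is nonincreasing. Define

$$
q_k=\frac1{1+\sqrt{1-s_k}},\qquad G_0=0,\quad G_1=1,\quad
G_k=\Big(1+\frac{q_k}{k-1}\Big)G_{k-1}\ \ (k\ge2).
$$

We use $W[f]$ with $f_k=G_k-G_{k-1}$. Since $q_k\le1$, we have $G_k\le k$ and $0<f_k\le1$, with $f_k=1$ for $k\le k_0$. Since $q_k=1-p+O(k^{-1/4})$, we also have $G_k=O(k^{1-p})$.

Let $V_k=\sum_{i\le k}f_i^2$. We claim that $s_kV_k\le G_k^2/k$, which is clear for $k=1$. For $k=j+1$, induction and the identity $s_kq_k^2=2q_k-1$ give

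$$
s_kV_k\le G_j^2\,\frac{j+2q_k-1}{j^2}
\le G_j^2\,\frac{(j+q_k)^2}{j^2(j+1)}=\frac{G_k^2}{k}.
$$

The second inequality is equivalent to $(q_k-1)^2\ge0$.

**Step 3: Accuracy of this family.** At distances at most $k_0$, we have $w_c-w_j=x_c-x_j$. Any error against such a class is also an error of the Bayes rule.

For $k>k_0$, (3) and $\sum_in^{-i}\le1$ give

$$
g_k\ge G_k-1\ge\sqrt{V_k}\big(\sqrt{s_kk}-1\big).
$$

Lemma 2 applies with $2\tau_k=k^{1/4}\sqrt{2\log n}-1/\sigma$, which is positive when $k_0$ is large. Hence

$$
\operatorname{Acc}_\sigma(W[f])\ge\operatorname{Acc}^*_\sigma-2\sum_{k>k_0}e^{-\tau_k^2/2}\ge\alpha
$$

for a choice of $k_0$ independent of $L$.

**Step 4: Margin of this family.** Its gaps satisfy $g_k\ge1/2$, $g_1=1$ and $g_L\le2G_L$. Choose $t>0$ such that $tW[f]$ has loss $\epsilon$. By (4),

$$
N_ke^{-tg_k}\le e^\epsilon-1\le4\epsilon/3.
$$

Taking $k=1$ gives $t\ge\frac12\log(1/\epsilon)$. Taking $k=L$ gives $tg_L\ge\log(3C/4)$, so $t=\Omega(L^p)$. The margin is at least $t/2$, which proves the lower bound.

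**Step 5: The range of $\alpha$.** The Bayes rule has $f\equiv1$ and $g_k=V_k=k$. Lemma 2 bounds its error by

$$
2\sum_{k\ge1}n^{-k(s^{-1/2}-1)^2/4}.
$$

For fixed $s<1$, this tends to zero as $n\to\infty$, uniformly in $L$. ∎

## Appendix C Proofs of Supporting Propositions

### C.1 Proof of Proposition 1

The span of $J$ and the $P_i$ consists of the matrices whose entries depend only on the relation between two classes. This relation is equality, siblinghood or neither in the block model, and distance in the tree model. The span is closed under softmax.

At $W[f]$, the matrix $Q$ is therefore symmetric, positive and stochastic, so $I-Q=\sum_i\ell_iP_i$ with all $\ell_i>0$. This proves the GD claim.

The matrices $P_iF^\top/\sqrt{\lambda_i}$ are partial isometries with mutually orthogonal row spaces and column spaces. Their sum is $\operatorname{spec}(-\nabla\mathcal L)$, which proves the Muon claim.

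For Adam, consider $W=t(2F^\top-\mathbf 1\mathbf 1^\top)$. Its representation is $2t\Pi K$, so $Q$ is again positive and doubly stochastic. Entry $(j,v)$ of $(I-Q)F^\top$ is $F_{vj}-\sum_cQ_{jc}F_{vc}$. Each row of $F$ is a nonconstant binary vector, so the sum lies in $(0,1)$. The entry is nonzero with sign $2F_{vj}-1$, which verifies the trajectory. ∎

### C.2 Proof of Proposition 2

The margin and rank arguments follow Ruan et al. By (2), the ratio $g_2/g_1>1$ increases strictly with $\theta$. At fixed loss, (4) then forces $\Gamma=g_1$ to decrease strictly. With $\rho=\lambda_2\theta>1$ and $r_i=\operatorname{rank}P_i$,

$$
\frac{d}{d\rho}\log\operatorname{eRank}=-\frac{4r_1r_2\rho\log\rho}{(r_1+r_2\rho^2)^2}<0.
$$

For accuracy, let $\theta<\theta'\le1$. Suppose that at input $y$ the two classifiers uniquely choose different classes $j$ and $j'$. The affine function

$$
u\mapsto(W_uy)_{j'}-(W_uy)_j
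$$

is negative at $\theta$ and positive at $\theta'$, so it is positive at $1$. Thus $j'$ has strictly higher likelihood at $y$. Accuracy is $1/C$ times the integral of the chosen class's likelihood, and ties have measure zero. It remains to show that the classifiers disagree on an open set.

Take non-siblings $c,j$. Since $\|P_2(e_c-e_j)\|^2=2r/n\in(0,2)$, both $P_1(e_c-e_j)$ and $P_2(e_c-e_j)$ are nonzero. The two classifiers therefore tie $c,j$ on different hyperplanes.

Because $W_\theta$ maps onto $\mathbf 1^\perp$, there is an input where it ties $c,j$ strictly above all other classes. Move this input slightly within that hyperplane so that $W_{\theta'}$ does not tie them. On a nearby open set, $W_\theta$ selects the one that $W_{\theta'}$ ranks lower. ∎

### C.3 Proof of Proposition 3

Let $p_0,p_1,p_2$ be the softmax probabilities of the correct class, one sibling and one non-sibling. By (2), $p_1=e^zp_2$. Expanding

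$$
Q=(p_0-p_2)I+(p_1-p_2)(R^\top R-rI)+p_2J
$$

gives

$$
\ell_1=1-p_0+p_2+r(p_1-p_2),\qquad
\ell_2=\ell_1-n(p_1-p_2),\qquad
C\dot z=\frac{\lambda_2\ell_2-\ell_1}{n}.
$$

At $z=0$ we have $\ell_1=\ell_2$, so $\dot z>0$. Thus $z>0$ at all positive times, which means $\theta>1/\lambda_2$. It also gives $\ell_2<\ell_1$, and hence $\theta<1$.

For the second claim, put $z_*=\log(n/\log n)$ and take $n$ large. When $z\le z_*$,

$$
\ell_1-\ell_2\le n^2p_2/\log n,\qquad \ell_1\ge N_2p_2\ge n^2p_2/2.
$$

Therefore $\dot z\ge(1-3/\log n)\dot f_1>0$ in this range. If $z\le z_*$ at the checkpoint, this has held throughout, and $z/f_1\ge1-o(1)$.

Otherwise $z>z_*$. Then (2), (4) and $re^{-(r-1)z}\le1$ give

$$
\epsilon\le(n+n\log n)e^{-f_1}.
$$

So $f_1\le(1+o(1))\log n$, and again $z/f_1\ge1-o(1)$. In both cases $\theta=(1+nz/f_1)/(n+1)\to1$. ∎

### C.4 Proof of Proposition 4

Adam has $f_i=2t$ and $g_k=2tk$. The upper bound follows from (5), and the lower bound from $e^{-2t}\le e^\epsilon-1\le2/3$. We turn to GD.

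**Step 1: A time change.** Put $Y=e^{\mathcal L}-1$ and $\nu_k=N_ke^{-g_k}/Y$. Thus $\nu$ is the law of $d(c,c')$, where $c'$ is drawn from the softmax conditioned on $c'\ne c$. Let primes on $f,g,Y,Z$ denote derivatives in the time $\tau$ defined by $d\tau=(1-Q_{cc})\,dt/C$.

Averaging over distance $k$ is the operator $(nE_k-E_{k-1})/(n-1)$. Its eigenvalue on $P_i$ is $1$ for $k<i$, is $-1/(n-1)$ for $k=i$, and is $0$ for $k>i$. Hence

$$
f_i'=\sum_{k>i}\nu_k+\frac n{n-1}\nu_i\in[0,2]. \tag{7}
$$

Also $Z'_{jc}=\mathbb E\,d(j,c')-d(j,c)$. For $d(c,j)=k$, this gives

$$
g_k'=\mathbb E\big[d(c,c')-d(j,c')+k\big]
=\sum_l\nu_l\min\{l,k\}+\frac{\lambda_k}{N_k}\nu_k .
$$

Here we used $d(j,c')=\max\{l,k\}$ when $l=d(c,c')\ne k$. When $l=k$, the conditional mean of $k-d(j,c')$ is $\sum_{i=0}^{k-1}n^i/N_k=\lambda_k/N_k\le2$.

Integrating, we can write $g_k=\bar g_k+b_k$. The sequence $\bar g$ is concave, with $\bar g_0=0$ and increments in $[0,\tau]$. The remainders satisfy $b_k\ge0$ and $\sum_kb_k\le2\tau$. Moreover,

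$$
(\log Y)'=-\sum_k\nu_kg_k'\le-\sum_{k\ge1}\Big(\sum_{l\ge k}\nu_l\Big)^2\le-1. \tag{8}
$$

**Step 2: The loss falls in bounded time.** Suppose $\tau\le L/8$ and $k\le L/2$. The sequence $\phi_l=l\log n-\bar g_l$ is convex, with $\phi_0=0$, and

$$
\nu_l=(1-1/n)e^{\phi_l-b_l}/Y.
$$

If $\phi_k\le0$, then $\nu_k\le1/Y$. Otherwise $\phi_l\ge\phi_k$ for all $l>k$, so

$$
1\ge\nu_k\sum_{l>k}e^{-b_l}\ge\nu_k(L/2-2\tau)\ge\nu_kL/4.
$$

Thus $\nu_k\le1/\mu$, where $\mu=\min\{Y,L/4\}$. The tails in (8) are then at least $1/2$ for all $k\le\mu/2+1$. This gives $(\log Y)'\le-\mu/8$.

Starting from $Y<n^L$, we reach $Y\le L/4$ within time $32\log n$. After that, $(1/Y)'\ge1/8$, so $Y\le1$ within a further time $8$. For large $L$, all this occurs before $\tau=L/8$. By (8), the checkpoint has

$$
\tau\le32\log n+8+\log(1/\epsilon).
$$

Now (7) bounds all gains.

**Step 3: The top gain.** For $\tau\le1/4$, we have $g_L-g_k\le(L-k+2)/4$. Hence

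$$
\frac1{\nu_L}=\sum_k\frac{\nu_k}{\nu_L}\le e^{1/2}\sum_{j\ge0}(e^{1/4}/2)^j<5.
$$

During this period $Y\ge2^{L-1}e^{-(L+2)/4}>1$ for $L\ge3$, so the checkpoint comes later. By (7), it has $f_L\ge1/20$. ∎

### C.5 Proof of Proposition 5

**Step 1: Inputs with dominating gaps must be long.** Suppose the gaps at an input $y$ are at least $g_l$ at every distance $l\le k$. Apply Lemma 1 to the height-$k$ subtree containing $c$. Since accuracy exceeds $1/2$,

$$
\|y\|\ge\sigma\big(\sqrt{2k\log n}-\sqrt{2\log2}\big)\ge\sqrt s(\sqrt k-1).
$$

In particular,

$$
\|y\|^2\ge sk-2\sqrt k. \tag{9}
$$

**Step 2: A test input.** For $k>16/s^2$, define

$$
\vartheta_k=\sqrt{(1-2p)(s-4k^{-1/2})},\qquad
u_i=\vartheta_k(k/i)^p,\qquad
D_l=\sum_{i\le l}(u_i-1)|h_i|.
$$

Since $\sum_{i\le k}(k/i)^{2p}\le k/(1-2p)$, we have $\sum_{i\le k}u_i^2\le sk-4\sqrt k$. We claim that

$$
D_k<H_k/\sqrt k. \tag{10}
$$

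Suppose not. Call $i\le k$ *heavy* if $|h_i|>H_k/\sqrt k$. There are at most $\sqrt k$ heavy indices. Put $\tilde u_i=\max\{u_i,1\}$ at heavy indices and $\tilde u_i=u_i$ elsewhere. Choose signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_ih_i=|h_i|$, and set

$$
y=\sum_{i\le k}\varsigma_i\tilde u_iFP_ie_c.
$$

The vectors $FP_ie_c$ are orthogonal with squared norms $\omega_i\le1$. Hence $\|y\|^2\le sk-3\sqrt k$.

The gaps at $y$ are given by (3) with $h_i$ replaced by $\tilde u_i|h_i|$. At distance $l\le k$, the gap at $y$ minus $g_l$ is therefore at least

$$
D_l+\frac{(\tilde u_l-1)|h_l|}{n-1}.
$$

If $u_l\ge1$, both terms are nonnegative because $u$ is decreasing. If $u_l<1$, then $D_l\ge D_k\ge H_k/\sqrt k$. The second term is nonnegative for heavy $l$ and at least $-H_k/\sqrt k$ otherwise. So $y$ has dominating gaps, contradicting (9). This proves (10).

**Step 3: Iteration over scales.** Summation by parts gives

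$$
\sum_{i\le k}i^{-p}|h_i|=k^{-p}H_k+T_k,\qquad
T_k:=\sum_{i<k}H_i\big(i^{-p}-(i+1)^{-p}\big).
$$

Since $\vartheta_k=\frac{1-2p}{1-p}+O(k^{-1/2})$, (10) yields

$$
T_k\le\Big(\frac{1+k^{-1/2}}{\vartheta_k}-1\Big)k^{-p}H_k
=\Big(\frac p{1-2p}+O(k^{-1/2})\Big)k^{-p}H_k. \tag{11}
$$

For $k$ above a constant, it follows that

$$
T_{k+1}-T_k=\Big(\frac pk+O(k^{-2})\Big)k^{-p}H_k
\ge\Big(\frac{1-2p}{k}-O(k^{-3/2})\Big)T_k.
$$

The errors are summable, and $T_k\ge(1-2^{-p})H_1$ for $k\ge2$. Multiplying these inequalities gives $T_k=\Omega(k^{1-2p})H_1$. Then (11) gives $H_k=\Omega(k^{1-p})H_1$. For bounded $k$, use $H_k\ge H_1$. ∎

### C.6 Proof of Proposition 6

Let $\xi_\perp=\xi-FK^{-1}F^\top\xi$ and $\psi_i=P_iF^\top\xi$. These Gaussian vectors are independent, and

$$
\Pi W\xi=\sum_if_i\psi_i+\Pi W\xi_\perp.
$$

The vector $\psi_i$ has covariance $\lambda_iP_i$. It is constant on subtrees of height $i-1$ and independent across subtrees of height $i$. Within a subtree of height $i$, its $n$ values are exchangeable, sum to zero and have variance $\omega_i$.

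Fix a subtree of height $k-1$ whose leaves are at distance $k$ from $c$. Descend from its root, choosing at height $i$ the child that maximizes $\varsigma_i\psi_i$, with $\varsigma_i$ as in C.5. The resulting leaf $j$ satisfies

$$
\sum_{i<k}f_i\psi_i(j)=\sum_{i<k}|f_i|\sqrt{\omega_i}\,M_i\ge X:=\sum_{i<k}|h_i|M_i .
$$

Each $M_i$ is the maximum of $n$ standardized values. It is positive almost surely, and its law depends only on $n$.

Condition on $\psi_1,\dots,\psi_{k-1}$ inside this subtree. The rest of $\langle w_j-w_c,\xi\rangle$ is then a centered Gaussian, so it is nonnegative with probability at least $1/2$. Therefore

$$
\mathbb P(\sigma X\ge g_k)\le2(1-\alpha).
$$

Choose $\delta>0$ with $2\mathbb P(M_1<\delta)<2\alpha-1$. If $X<\delta H_{k-1}/2$, the indices with $M_i<\delta$ carry more than half of $H_{k-1}$. By Markov's inequality, this has probability less than $2\alpha-1$. Thus

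$$
\mathbb P(X\ge\delta H_{k-1}/2)>2(1-\alpha),
$$

which forces $g_k>\sigma\delta H_{k-1}/2$. ∎

## Appendix D Proofs of Supporting Lemmas

**Lemma 1 (Change of measure).** Let $\mathcal S\ni c$ be a set of $M$ classes. Suppose that on input $\sigma\xi$, all of them are equally likely to be the strict winner within $\mathcal S$. Suppose also that the gap to every $j\in\mathcal S$ at input $y$ is at least the gap at $x_c$. Then the accuracy on class $c$ is at most

$$
\exp\Big[-\Big(\sqrt{\log M}-\frac{\|y\|}{\sqrt2\,\sigma}\Big)_+^2\Big].
$$

In our applications, the first hypothesis holds because symmetries of the classifier act transitively on $\mathcal S$.

*Proof.* Let $\mathcal R$ be the region where $c$ wins strictly within $\mathcal S$. Then $\mathbb P(\sigma\xi\in\mathcal R)\le1/M$. Correct classification of $x_c+\sigma\xi$ implies $y+\sigma\xi\in\mathcal R$.

Put $b=\|y\|/(\sqrt2\sigma)$. The likelihood ratio of $y+\sigma\xi$ to $\sigma\xi$ has $L^q$ norm $e^{(q-1)b^2}$. For $q>1$, Hölder's inequality gives

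$$
\mathbb P(y+\sigma\xi\in\mathcal R)\le e^{(q-1)b^2}M^{-(1-1/q)}.
$$

If $0<b<\sqrt{\log M}$, take $q=\sqrt{\log M}/b$. The other cases are immediate. ∎

**Lemma 2 (Errors at one distance).** In the tree model, let $W=W[f]$ and $V_k=\sum_{i\le k}f_i^2>0$. Suppose that, for some $\tau\ge0$,

$$
g_k\ge\sigma\sqrt{V_k}\big(\sqrt{2k\log n}+2\tau\big).
$$

Then some class at distance $k$ ties or beats $c$ with probability at most $2e^{-\tau^2/2}$.

*Proof.* Components with $i>k$ shift all logits in the height-$k$ subtree equally. The remaining noise is $\sigma X$, where $X=\sum_{i\le k}f_iP_iF^\top\xi$ has coordinate variances at most $V_k$.

An error requires either $X_c\le-\tau\sqrt{V_k}$, or $X_j\ge(\sqrt{2k\log n}+\tau)\sqrt{V_k}$ for one of at most $n^k$ classes. Each alternative has probability at most $e^{-\tau^2/2}$. ∎
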